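# INVERSE-STRONGLY MONOTONE MAPPINGS WITHOUT NONTRIVIAL MONOTONE SPLITTINGS: THE CRITICAL DIMENSION IS THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Hu and Wong [Taiwanese J. Math. 15 (2011) 1341-1367] studied an equilibrium problem governed by a sum $A+B$ of two inverse-strongly monotone mappings, and treated a single mapping $T$ by writing $T=\frac12T+\frac12T$. We ask whether $T$ always has a less trivial splitting. Let $C$ be a closed convex set with dense affine hull in a separable Hilbert space $H$. Call $T:C\to H$ rigid if, whenever $T$ is a sum of two monotone mappings, both are multiples of $T$ up to skew mappings. We first prove that no nonconstant inverse-strongly monotone mapping is rigid when $\dim H\le2$. We then prove that, when $\dim H\ge3$, most $\kappa$-inverse-strongly monotone mappings are rigid in the sense of Baire category, and we give explicit rigid resolvents on $\mathbf R^d$, $d\ge3$. If one summand is required to be inverse-strongly monotone, the critical dimension drops to two. Finally, a nonconstant rigid inverse-strongly monotone mapping of class $C^1$ on the whole of $H$ exists if and only if $H$ is infinite-dimensional, and it can then be chosen real-analytic.

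*Mathematics Subject Classification*: 47H05, 47H09, 52A41, 54E52.

*Key words and phrases*: Inverse-strongly monotone mapping, Monotone splitting, Extreme ray, Equilibrium problem with perturbation, Resolvent, Baire category.

## 1. Introduction

Throughout, $H\neq\{0\}$ is a separable real Hilbert space and $C$ is a closed convex subset of $H$ whose affine hull is dense. For a mapping $T:C\to H$ we put
$$[T](x,y)=\langle Tx-Ty,x-y\rangle,\quad x,y\in C.$$
Thus $T$ is monotone if $[T]\ge0$. For $\kappa>0$, it is $\kappa$-inverse-strongly monotone, or $\kappa$-cocoercive, if
$$[T](x,y)\ge\kappa\|Tx-Ty\|^2,\quad\forall x,y\in C.$$
We call $T$ *skew* if $[T]=0$. Constants and skew-adjoint linear operators are skew.

Ceng, Hu and Wong [1] considered the generalized mixed equilibrium problem with perturbation, which asks for $\bar x\in C$ with
$$f(\bar x,y)+\varphi(y)-\varphi(\bar x)+\langle(A+B)\bar x,y-\bar x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
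Here $f$ is a monotone bifunction, $\varphi$ is convex, and $A$ and its perturbation $B$ are inverse-strongly monotone. The case $B=0$ is the problem of Peng and Yao [2]. The case $f=0$, $\varphi=0$ is the variational inequality for $T=A+B$, and [1, Theorem 3.4] recovers a theorem of Plubtieng and Kumam [3] by choosing $A=B=\frac12T$.

Is there always an essentially different choice of $A$ and $B$? If not, is there one when $A$ and $B$ are only required to be monotone?

**Definition 1.1.** A mapping $B:C\to H$ is a *summand* of $T:C\to H$ if $B$ and $T-B$ are monotone, that is, $0\le[B]\le[T]$. No continuity of $B$ is assumed. A summand is *trivial* if $B-tT$ is skew for some $t\in[0,1]$. A monotone mapping is *rigid* if all its summands are trivial.

In other words, a rigid mapping which is not skew spans an extreme ray of the cone of all monotone mappings, taken modulo skew mappings.

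Additive decompositions of monotone operators go back to Asplund [4], who isolated the acyclic operators, those with no nonconstant subdifferential as a summand. Borwein and Wiersma [5] found a nonlinear acyclic operator. It is a rotation by a right angle on the unit disc, so it is not inverse-strongly monotone. Linear relations are treated in [6]. More recently, Lee, Ryu and Yun [7] used such decompositions to accelerate algorithms, and Shugart [8] showed that a sum of acyclic operators need not be acyclic. Rote, Santos and Streinu [9] described the extreme rays of the cone of monotone mappings on a finite planar set in general position. Bargetz, Dymond and Pirk [10] showed that the typical nonexpansive self-mapping of a bounded closed convex set is close to being an extreme point.

The closest earlier result concerns convex functions. Such a function is called extremal if, whenever it is a sum of two convex functions, both are multiples of it up to affine functions.

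**Theorem JB.** (Johansen [11], Bronshtein [12]). *On a bounded open convex subset of $\mathbf R^d$, $d\ge2$, the extremal convex functions are dense among all convex functions for locally uniform convergence.*

Johansen's examples are polyhedral, so their gradients are discontinuous, and they are tested only against summands which are subdifferentials. In our question $T$ is Lipschitz continuous and every monotone summand is admitted. To our knowledge this question has not been considered, and its answer differs from the one suggested by Theorem JB.

In dimensions one and two, every nonconstant inverse-strongly monotone mapping has a nontrivial summand (Theorem 3.1). In $\mathbf R^d$, $d\ge3$, adding one explicit convex function to $\varphi$ makes every unconstrained resolvent of the kind used in [1] rigid (Theorem 3.2). Rigidity is generic whenever $\dim H\ge3$, while the absence of nontrivial inverse-strongly monotone summands is generic already when $\dim H\ge2$ (Theorem 3.3). Nonconstant $C^1$ examples of rigid inverse-strongly monotone mappings on the whole space exist exactly in infinite dimension (Theorem 3.4).

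The two sides of the threshold need different methods. In the plane we obtain a summand by duality from a weak-type estimate, a scheme borrowed from Uy's theorem on Lipschitz analytic functions [13]. The estimate comes from an obstacle problem, in the manner of partial balayage [14] and the $L^1$ bound of Brezis and Strauss [15]. In higher dimensions the main observation is that a summand cannot twist along a tube on which $T$ has rank one, however thin the tube is. Propagation through triangles and the outline of the category argument are taken from the theory of indecomposable convex bodies [16, Section 3.2].

## 2. Preliminaries and Notations

A mapping $T$ is $\kappa$-inverse-strongly monotone if and only if $I-2\kappa T$ is nonexpansive. Hence these mappings form a convex set, and by Kirszbraun's theorem each extends from $C$ to $H$ with the same constant. For a Lipschitz mapping in finite dimension the condition is equivalent to
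$$\langle DT(x)h,h\rangle\ge\kappa\|DT(x)h\|^2\quad\text{for almost all }x\text{ and all }h.\tag{2.1}$$
We write $\mathcal ET=\frac12(DT+DT^{\top})$. The Frobenius norm of a matrix and the Lebesgue measure of a set are both denoted by $|\cdot|$.

Let $\mathcal M_\kappa$ be the set of $\kappa$-inverse-strongly monotone mappings $C\to H$, with the completely metrizable topology of uniform convergence on bounded sets. A property holds for *most* $T\in\mathcal M_\kappa$ if it holds outside a set of the first category.

If $\Psi$ is skew, $0\in C$ and $\Psi0=0$, then $\langle\Psi x,y\rangle=-\langle x,\Psi y\rangle$. So when $C=H$ or $\dim H<\infty$, the skew mappings are exactly the mappings $S+c$, with $S$ bounded, linear and skew-adjoint and $c$ constant.

Let $P$ be the orthogonal projection onto a finite-dimensional subspace $V$. Then $[PT]=[T]$ on $C\cap V$. Thus, if $B$ is a summand of $T$ and $K\subset C\cap V$, then $PB|_K$ is a summand of $PT|_K$. For a nonempty finite set $F$ we define the *defect*
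$$\operatorname{def}_F(B,T)=\min_{t\in[0,1]}\ \max_{x,y\in F}\big|[B](x,y)-t[T](x,y)\big|.$$

We use three standard facts from [17, 18]. The sum of a Lipschitz strongly monotone mapping on a Hilbert space and the subdifferential of a continuous convex function is surjective. A monotone mapping defined on all of $\mathbf R^d$ is locally bounded. If it is also continuous, its range contains the relative interior of the convex hull of the range.

**Lemma 2.1.** ([19, Lemma 2.12], applied to $f(x,y)+\varphi(y)-\varphi(x)$). *Let $\varphi:C\to\mathbf R$ be convex and lower semicontinuous. Suppose that $f:C\times C\to\mathbf R$ satisfies, for all $x,y\in C$:*

*(H1) $f(x,x)=0$;*

*(H2) $f(x,y)+f(y,x)\le0$;*

*(H3) $f(\cdot,y)$ is weakly upper semicontinuous;*

*(H4) $f(x,\cdot)$ is convex and lower semicontinuous.*

*Then for $r>0$ and $x\in H$ there is exactly one $z=T_r^{(f,\varphi)}x\in C$ with*
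$$f(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C,$$
*and $T_r^{(f,\varphi)}$ is $1$-inverse-strongly monotone.*

**Lemma 2.2.** (see [20, Theorem 8.12 and Lemma 7.7], [21, Section 3.1] and [22]). *Let $O\subset\mathbf R^2$ be an open disc.*

*(i) Let $a$ be a smooth matrix field on $\overline O$ with positive definite symmetric part. If $v\in W_0^{1,2}(O)$ and $\operatorname{div}(a\nabla v)\in L^2(O)$, then $v\in W^{2,2}(O)$.*

*(ii) The gradient of a Sobolev function vanishes almost everywhere on each of its level sets. In particular, $D^2v=0$ almost everywhere on $\{v=0\}$ if $v\in W^{2,2}(O)$.*

*(iii) (Miranda-Talenti inequality) $\int_O\det D^2z\ge0$ for $z\in W^{2,2}(O)\cap W^{1,2}_0(O)$.*

*(iv) A distribution on $O$ whose gradient lies in $W^{-1,4}(O)$ belongs to $L^4(O)$.*

The next three lemmas are elementary.

**Lemma 2.3.** *Let $Z$ be a subset of a vector space $V$, not contained in a line. If $\psi:Z\to V$ satisfies $\psi(p)-\psi(p')\in\mathbf R(p-p')$ for all $p,p'\in Z$, then $\psi(p)=tp+c$ for some $t\in\mathbf R$ and $c\in V$.*

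*Proof.* Each segment with distinct endpoints $p,p'\in Z$ has a ratio $t$, defined by $\psi(p)-\psi(p')=t(p-p')$. Summing around a nondegenerate triangle shows that its three sides have the same ratio. Two collinear segments with a common endpoint can each be compared with a segment from that endpoint to a point off their line. So any two segments with a common endpoint have the same ratio, and all ratios agree. ∎

**Lemma 2.4.** *Let $K\subset\mathbf R^d$ be convex with nonempty interior. Let $T_n:K\to\mathbf R^d$ converge pointwise to $T$, and let $B_n$ be a summand of $T_n$. Then $T$ has a summand $B$ such that, for every finite $F\subset K$, the number $\operatorname{def}_F(B,T)$ is a cluster point of $\{\operatorname{def}_F(B_n,T_n)\}$.*

*Proof.* We may assume that $K$ contains $v_0=0$ and a basis $v_1,\dots,v_d$. After subtracting skew mappings, we may also assume that $B_nv_i=L_nv_i$ for $0\le i\le d$, with symmetric matrices $L_n$. The numbers $\langle L_n(v_i-v_j),v_i-v_j\rangle$ are bounded, so $\{L_n\}$ is bounded. For $x\in K$, the numbers $\langle B_nx-L_nv_i,x-v_i\rangle$ are bounded and the vectors $x-v_i$ span $\mathbf R^d$. Hence $\{B_nx\}$ is bounded. By Tychonoff's theorem, $\{B_n\}$ has a cluster point $B$ for pointwise convergence, and $B$ has the required properties. ∎

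**Lemma 2.5.** *Let $\Psi:C\to H$ satisfy $|[\Psi](x,y)|\le L\|x-y\|^2$ on $C\times C$. If $\Psi$ is skew on a dense subset $C_0$ of $C$, then it is skew on $C$.*

*Proof.* We first note the following fact.

$(*)$ If $\ell$ is an affine function on a convex set $C_1$, $x\in\overline{C_1}$, and $|\ell(y)|\le L\|y-x\|^2$ on $C_1$, then $\ell=0$.

To see this, take $y_n\in C_1$ with $y_n\to x$, and let $0<s<1$. From $s|\ell(y)|\le|\ell((1-s)y_n+sy)|+|\ell(y_n)|$ we get $s|\ell(y)|\le Ls^2\|y-x\|^2$. Now let $s\to0$.

Assume that $0\in C_0$ and $\Psi0=0$. Let $C'\supset C_0$ be the set of $x\in C$ such that $[\Psi](x,y)=0$ for all $y\in C_0$. For $x\in C'$ and $y\in C_0$ we have $\langle\Psi x,x\rangle=0$ and $\langle\Psi x,y\rangle=-\langle x,\Psi y\rangle$. Since $C_0$ has dense span, $\Psi|_{C'}$ extends to a linear mapping $S$ on $\operatorname{span}C'$, and $\langle Sy,y\rangle=0$ on $\operatorname{span}C_0$.

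Let $x\in C_1:=\operatorname{conv}C_0$. The continuous affine function $y\mapsto\langle\Psi x-Sx,x-y\rangle$ equals $[\Psi](x,y)$ on $C_0$. By density and $(*)$ it vanishes on $C$, so $\Psi x=Sx$.

Next let $x\in C$. The function
$$y\mapsto[\Psi](x,y)=\langle\Psi x,x-y\rangle-\langle Sy,x\rangle$$
is affine on $C_1$, so it vanishes there by $(*)$. Hence $C'=C$. The displayed identity now holds for all $y\in C$, and a last application of $(*)$ gives $[\Psi]=0$. ∎

The following estimate is the key to the planar case. Let $J$ be the rotation of $\mathbf R^2$ by $\pi/2$.

**Lemma 2.6.** *Let $T:\mathbf R^2\to\mathbf R^2$ be monotone and nonexpansive, and let $0<\gamma<1$. Put*
$$M=J^{\top}(\mathcal ET)J,\qquad Lu=\operatorname{tr}(MD^2u),\qquad G=\{x:\mathcal ET(x)-\gamma I\text{ is positive definite}\}.$$
*Then*
$$\int_G\min\{1,|D^2u|^2\}\le(1+\gamma^{-4})\int_{\mathbf R^2}|Lu|,\quad\forall u\in C_c^\infty(\mathbf R^2).\tag{2.2}$$

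*Proof.* Let $\rho_n$ be standard mollifiers and $T_n=(1-\frac1n)T*\rho_n+\frac1nI$. Then $\mathcal ET_n\to\mathcal ET$ boundedly almost everywhere. By Fatou's lemma on the left of (2.2) and dominated convergence on the right, it suffices to treat $T_n$. So assume that $T$ is smooth and $M$ is uniformly positive definite.

The adjugate $a$ of $DT$ has divergence-free columns and symmetric part $M$. Therefore $Lv=\operatorname{div}(a\nabla v)$. Fix $u$ and an open disc $O$ containing its support, and replace $G$ by $G\cap O$.

The operator $-L$ is bounded and coercive from $W_0^{1,2}(O)$ to its dual. Its sum with the subdifferential of $v\mapsto\int_G|v|$ is thus surjective. Hence there are $v\in W_0^{1,2}(O)$ and a measurable function $\theta$ such that
$$Lv=Lu+\theta,\qquad|\theta|\le1,\qquad\theta=0\text{ off }G,\qquad\theta v=|v|\text{ on }G.$$
By Lemma 2.2 (i), $v\in W^{2,2}(O)$. Test the equation with $\max\{-1,\min\{1,v/s\}\}$, discard the nonnegative gradient term, and let $s\downarrow0$. This gives
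$$|G\cap\{v\ne0\}|=\int_{\{v\ne0\}}|\theta|\le\int_{\{v\ne0\}}|Lu|.\tag{2.3}$$
On $\{v=0\}$ we have $D^2v=0$, and so $\theta=-Lu$, almost everywhere. Thus $\int\theta^2\le\int|\theta|\le\int|Lu|$.

Put $z=v-u$ and $N=M^{1/2}(D^2z)M^{1/2}$. Then $\operatorname{tr}N=Lz=\theta$, and since $N$ is a symmetric $2\times2$ matrix,
$$\frac{|N|^2}{\det M}=\frac{\theta^2}{\det M}-2\det D^2z.$$
On $G$ we have $|N|\ge\gamma|D^2z|$ and $\gamma^2\le\det M\le1$. Integrating over $O$ and using Lemma 2.2 (iii), we obtain
$$\gamma^2\int_G|D^2z|^2\le\gamma^{-2}\int_O\theta^2\le\gamma^{-2}\int_O|Lu|.$$
Since $D^2u=-D^2z$ almost everywhere on $\{v=0\}$, this and (2.3) yield (2.2). ∎

We now introduce the convex function that produces rigidity. Enumerate $(\mathbf Q^d\setminus\{0\})\times\mathbf Q$ as $\{(\nu_j,c_j)\}_{j\ge1}$ and set
$$g(p)=\sum_{j=1}^\infty\frac{|\langle\nu_j,p\rangle-c_j|}{2^j\|\nu_j\|},\qquad\xi(p)=\sum_{j=1}^\infty\frac{\operatorname{sgn}(\langle\nu_j,p\rangle-c_j)}{2^j\|\nu_j\|}\,\nu_j,\tag{2.4}$$
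where $\operatorname{sgn}0=0$. The function $g$ is convex and $1$-Lipschitz on $\mathbf R^d$, and $\xi(p)\in\partial g(p)$. Moreover, for $u\in\mathbf Q^d$ and $c\in\mathbf Q$ there is $\rho>0$ such that
$$\xi(q)+su\in\partial g(q)\quad\text{whenever }\langle u,q\rangle=c\text{ and }|s|\le\rho.\tag{2.5}$$

**Lemma 2.7.** *Let $H=\mathbf R^d$ and $T\in\mathcal M_\kappa$. Let $U\subset H$ be nonempty, open and convex, let $X:U\to H$ be locally bounded, and let $\varepsilon>0$. Suppose that*
$$X(p)+\varepsilon\partial g(p)\subset T^{-1}(p),\quad\forall p\in U.\tag{2.6}$$
*Let $B$ be a summand of $T$.*

*(i) If $d\ge2$ and $B$ is inverse-strongly monotone, then $B=tT+c$ on $T^{-1}(U)$.*

*(ii) Suppose that $d\ge3$ and that either $U=H$, or $X$ is continuous and is not a gradient on $U$. Then $B=tT+S+c$ on $T^{-1}(U)$.*

*Here $t\in[0,1]$, $c\in H$, and $S$ is a skew-symmetric matrix.*

*Proof.* Put $U_{\mathbf Q}=U\cap\mathbf Q^d$, $m=X+\varepsilon\xi$ and $b=B\circ m$. Then $Tm(p)=p$, so $m$ is $\kappa$-strongly monotone. It is also locally bounded. The argument has five steps.

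**Step 1.** *For each $q\in U_{\mathbf Q}$ there is a skew-symmetric matrix $\Omega_q$ such that $B(m(q)+u)-b(q)=\Omega_qu$ whenever $m(q)+u\in T^{-1}(q)$.*

Let $q,q'\in U_{\mathbf Q}$, $x=m(q)$, $x'=m(q')$ and $\delta=\langle q-q',x-x'\rangle$. Suppose that $u,v\perp q-q'$, $T(x+u)=q$ and $T(x'+v)=q'$. Write $\Phi(u,v)=[B](x+u,x'+v)$. Since $0\le[B]\le[T]$, the four numbers $\Phi(u,v)$, $\Phi(u,0)$, $\Phi(0,v)$, $\Phi(0,0)$ lie in $[0,\delta]$. For the same reason $\langle B(x+u)-Bx,u\rangle=0$. Expanding $\Phi(u,v)-\Phi(u,0)-\Phi(0,v)+\Phi(0,0)$ and $\Phi(u,0)-\Phi(0,0)$, we obtain
$$|\langle B(x+u)-Bx,v\rangle+\langle B(x'+v)-Bx',u\rangle|\le2\delta,\tag{2.7}$$
$$|\langle B(x+u)-Bx,x-x'\rangle+\langle Bx-Bx',u\rangle|\le\delta.\tag{2.8}$$

Take $q'=q$, so that $\delta=0$. By (2.5), $v$ may be a small multiple of any coordinate vector. Then (2.7) shows that each coordinate of $B(x+u)-Bx$ is a linear function of $u$. This defines $\Omega_q$, and (2.7) also shows that $\Omega_q$ is skew-symmetric.

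**Step 2.** *Let $p,p'\in U_{\mathbf Q}$ and $u,v\perp p-p'$, and put $q_i=p'+\frac in(p-p')$. Then*
$$\langle(\Omega_p-\Omega_{p'})u,v\rangle=0,\tag{2.9}$$
$$\langle b(p)-b(p'),u\rangle=-\lim_{n\to\infty}\sum_{i=1}^n\langle\Omega_{q_i}u,m(q_i)-m(q_{i-1})\rangle.\tag{2.10}$$

By linearity we may take $u,v\in\mathbf Q^d$. The rational numbers $\langle u,q_i\rangle$ and $\langle v,q_i\rangle$ do not depend on $i$ or $n$. So (2.5) and (2.6) give a single $\rho>0$ such that $m(q_i)+\rho u$ and $m(q_i)+\rho v$ lie in $T^{-1}(q_i)$ for all $i$ and $n$. With $\delta_i=\langle q_i-q_{i-1},m(q_i)-m(q_{i-1})\rangle$, inequalities (2.7) and (2.8) become
$$\rho^2|\langle(\Omega_{q_i}-\Omega_{q_{i-1}})u,v\rangle|\le2\delta_i,$$
$$\rho\,|\langle\Omega_{q_i}u,m(q_i)-m(q_{i-1})\rangle+\langle b(q_i)-b(q_{i-1}),u\rangle|\le\delta_i.$$
Sum over $i$, and note that $\sum_i\delta_i=\frac1n\langle p-p',m(p)-m(p')\rangle\to0$.

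In case (i), $B$ is constant on each set $T^{-1}(q)$, since $[B]$ vanishes there. Hence $\Omega_q=0$, and we may pass to Step 5. Steps 3 and 4 concern case (ii). We use the notation $(y\wedge z)u=\langle z,u\rangle y-\langle y,u\rangle z$.

**Step 3.** *There are a skew-symmetric matrix $S$ and a vector $w$ such that $\Omega_p=S+p\wedge w$ for all $p\in U_{\mathbf Q}$.*

Fix $p_0\in U_{\mathbf Q}$, and let $p\in U_{\mathbf Q}$ with $h=p-p_0\ne0$. By (2.9), the skew-symmetric matrix $\Omega_p-\Omega_{p_0}$ maps $h^\perp$ into $\mathbf Rh$. It therefore equals $h\wedge z_h$, where $z_h=-(\Omega_p-\Omega_{p_0})h/\|h\|^2$.

Let $h=p-p_0$ and $h'=p'-p_0$ be linearly independent, and let $u\perp h,h'$. By (2.9),
$$(\Omega_p-\Omega_{p'})u=\langle z_h,u\rangle h-\langle z_{h'},u\rangle h'\in\mathbf R(h-h').$$
Thus $\langle z_h-z_{h'},u\rangle=0$. It follows that $z_h-z_{h'}\in\operatorname{span}\{h,h'\}$, so the lines $\ell_h=z_h+\mathbf Rh$ and $\ell_{h'}$ meet.

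Three pairwise meeting lines with linearly independent directions have a common point, for otherwise they would be coplanar. As $d\ge3$, we can fix independent $h_1,h_2,h_3\in U_{\mathbf Q}-p_0$. Let $w$ be the common point of their lines. Every nonzero $h\in U_{\mathbf Q}-p_0$ forms an independent triple with two of the $h_i$, so $w\in\ell_h$. Therefore $\Omega_p=\Omega_{p_0}+(p-p_0)\wedge w$, as required.

We replace $B$ by $B-S$, which does not change $[B]$. Now $\Omega_p=p\wedge w$.

**Step 4.** $w=0$.

For $p,p'\in U_{\mathbf Q}$ put
$$\Lambda(p',p)=\int_0^1\langle m(p'+s(p-p')),p-p'\rangle\,ds.$$
The integrand is nondecreasing, and hence Riemann integrable. Summation by parts gives
$$\sum_{i=1}^n\langle q_i,m(q_i)-m(q_{i-1})\rangle\to\langle p,m(p)\rangle-\langle p',m(p')\rangle-\Lambda(p',p).$$
Insert $\Omega_{q_i}u=\langle w,u\rangle q_i-\langle q_i,u\rangle w$ in (2.10), and recall that $\langle q_i,u\rangle$ is independent of $i$. For $\psi(p)=b(p)-(p\wedge w)m(p)$ we obtain
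$$\psi(p)-\psi(p')-\Lambda(p',p)w\in\mathbf R(p-p').\tag{2.11}$$

Suppose that $w\ne0$, and let $Q$ be the orthogonal projection onto $w^\perp$. By (2.11), $Q\psi(p)-Q\psi(p')\in\mathbf R(Qp-Qp')$. In particular, $Q\psi(p)$ depends only on $Qp$. Since $d\ge3$, the set $Q(U_{\mathbf Q})$ is not contained in a line. By Lemma 2.3, $\psi(p)=tp+c+\phi(p)w$ for some real function $\phi$. Returning to (2.11), we find
$$\Lambda(p',p)=\phi(p)-\phi(p')\quad\text{if }p-p'\notin\mathbf Rw.\tag{2.12}$$

First suppose that $X$ is continuous and is not a gradient. The contribution of $\varepsilon\xi$ to $\Lambda(p',p)$ is $\varepsilon(g(p)-g(p'))$. So by (2.12), $X$ has zero circulation around every triangle with vertices in $U_{\mathbf Q}$ and no side parallel to $w$. By continuity this holds for all triangles in $U$. Then $X$ is a gradient, a contradiction.

Now suppose that $U=H$. For $p,p'$ as in (2.12), put
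$$\Lambda_1=\Lambda(p',p)-\langle p-p',m(p')\rangle\ge0,\qquad\Lambda_2=\langle p-p',m(p)\rangle-\Lambda(p',p)\ge0.$$
Then $\Lambda_1+\Lambda_2=[T](m(p),m(p'))>0$. Expanding $b(p)=tp+c+\phi(p)w+(p\wedge w)m(p)$ and using (2.12), we get
$$[B](m(p),m(p'))=\big(t+\langle w,m(p)\rangle\big)\Lambda_1+\big(t+\langle w,m(p')\rangle\big)\Lambda_2.$$
Since $[B]\le[T]$, the two coefficients cannot both exceed $1$. However, $\langle m(q)-m(0),q\rangle\ge\kappa\|q\|^2$ and the local boundedness of $m$ give
$$\liminf_{q\to Rw}\langle w,m(q)\rangle\ge\langle w,m(0)\rangle+\kappa R\|w\|^2,\quad\forall R>0.$$
Taking $R$ large and $p,p'$ close to $Rw$, we again reach a contradiction.

**Step 5.** *$B=tT+c$ on $T^{-1}(U)$.*

In both cases we now have $\Omega_q=0$ for all $q\in U_{\mathbf Q}$. By (2.10) and Lemma 2.3, $b(q)=tq+c$ on $U_{\mathbf Q}$, and $0\le[B]\le[T]$ forces $t\in[0,1]$. Let $p=Tx\in U$ and $r=Bx-tp-c$. For $q\in U_{\mathbf Q}$,
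$$\langle r+t(p-q),x-m(q)\rangle\ge0,\qquad\langle p-q,x-m(q)\rangle\ge\kappa\|p-q\|^2.$$
Choose $\lambda\in(0,1)$ with $p+\lambda r\in U$. Let $q\to p+\lambda r$ along a sequence for which $m(q)$ converges, say to $y$. Then
$$(1-t\lambda)\langle r,x-y\rangle\ge0,\qquad-\lambda\langle r,x-y\rangle\ge\kappa\lambda^2\|r\|^2.$$
Hence $r=0$. ∎

## 3. Splitting and Rigidity Theorems

We begin with the dimensions in which a nontrivial splitting always exists.

**Theorem 3.1.** *Let $\dim H\le2$. Then every nonconstant inverse-strongly monotone mapping $T:C\to H$ has a nontrivial continuous summand $B$. If $\dim H=1$, both $B$ and $T-B$ can be chosen inverse-strongly monotone.*

*Proof.* After scaling and extending $T$, we may assume that it is $1$-inverse-strongly monotone on all of $H$. Note that $C$ has nonempty interior.

**Case 1.** *Either $\dim H=1$, or $\dim H=2$ and $\det DT=0$ almost everywhere in $C$.*

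Some coordinate of $T$, say $T_1$, is nonconstant on $C$. Let $\chi:\mathbf R\to(0,1)$ be smooth and strictly increasing. In the planar case,
$$\operatorname{curl}\big(\chi(T_1)\nabla T_i\big)=\chi'(T_1)\det(\nabla T_1,\nabla T_i)=0,\quad i=1,2,$$
in the sense of distributions on $\operatorname{int}C$. So in either dimension there is a Lipschitz mapping $B$ on $C$ with $DB=\chi(T_1)DT$. By (2.1), $B$ and $T-B$ are $1$-inverse-strongly monotone.

If $B-tT$ were skew, then $(\chi(T_1)-t)\mathcal ET=0$ almost everywhere in $C$. By (2.1), at almost every point either $DT=0$ or $\chi(T_1)=t$. Since a gradient vanishes almost everywhere on a level set, $\nabla T_1=0$ almost everywhere in $C$. This contradicts the choice of $T_1$.

**Case 2.** *$\dim H=2$ and $\det DT\ne0$ on a subset of $C$ of positive measure.*

We use the notation of Lemma 2.6. By (2.1), $\mathcal ET$ is positive definite on this subset. So for some $\gamma$ there is a set $G_0\subset G\cap C$ of finite positive measure. In the space $L^1$ of integrable symmetric matrix fields on $\mathbf R^2$, consider
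$$\mathcal W=\{M^{1/2}(D^2u)M^{1/2}:u\in C_c^\infty(\mathbf R^2)\},\qquad Z=\mathbf 1_{G_0}\operatorname{diag}(1,-1).$$

We claim that $Z$ is not in the closure of the subspace $\mathcal W$. Suppose that $M^{1/2}(D^2u_n)M^{1/2}\to Z$ in $L^1$. Taking traces gives $Lu_n\to0$ in $L^1$. By (2.2), $D^2u_n\to0$ in measure on $G_0$. As $M$ is bounded, $Z=0$ almost everywhere on $G_0$, which is false.

By the Hahn-Banach theorem there is a measurable symmetric matrix field $Y$ which annihilates $\mathcal W$ and satisfies
$$-I\le Y\le I,\qquad\int\operatorname{tr}(YZ)\ne0.\tag{3.1}$$
Put $E=JM^{1/2}YM^{1/2}J^{\top}$. Then $-\mathcal ET\le E\le\mathcal ET$. The fact that $Y$ annihilates $\mathcal W$ is exactly Saint-Venant's compatibility condition
$$\partial_{11}E_{22}-2\partial_{12}E_{12}+\partial_{22}E_{11}=0.$$
Consequently there is a distribution $\omega$ with
$$\nabla\omega=(\partial_1E_{12}-\partial_2E_{11},\ \partial_1E_{22}-\partial_2E_{12}),$$
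and $\omega\in L^4_{\rm loc}$ by Lemma 2.2 (iv). The rows of $E+\omega J$ are curl-free, so $E+\omega J=D\Psi$ for some $\Psi\in W^{1,4}_{\rm loc}$. We take the continuous representative of $\Psi$. Note that $\mathcal E\Psi=E$.

The mappings $\frac12(T\pm\Psi)$ are continuous and have positive semidefinite symmetric derivatives. By mollification they are monotone. Thus $B=\frac12(T+\Psi)$ is a summand of $T$. If it were trivial on $C$, then $E$ would be a constant multiple of $\mathcal ET$ almost everywhere in $C$. Then $Y$ would be a multiple of $I$ on $G_0$, contrary to (3.1). ∎

From dimension three on, rigid mappings occur among the resolvents of Lemma 2.1.

**Theorem 3.2.** *Let $C=H=\mathbf R^d$, let $f$ satisfy (H1)-(H4), let $\varphi:H\to\mathbf R$ be convex, and let $r>0$. With $g$ as in (2.4), put $T=T_r^{(f,\varphi+g)}$. Then $T$ is surjective and $1$-inverse-strongly monotone, and:*

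*(i) if $d\ge2$, every inverse-strongly monotone summand of $T$ has the form $tT+c$;*

*(ii) if $d\ge3$, $T$ is rigid.*

*In particular, this applies to the proximal mapping $(I+\partial g)^{-1}$.*

*Proof.* For each $p\in H$ choose $\zeta(p)\in\partial\big(f(p,\cdot)+\varphi\big)(p)$. By (H1) and (H2), $\zeta$ is monotone, and so it is locally bounded. The equality $Tx=p$ means that $(x-p)/r\in\partial\big(f(p,\cdot)+\varphi+g\big)(p)$. Hence (2.6) holds with $U=H$, $X=I+r\zeta$ and $\varepsilon=r$. The assertions follow from Lemmas 2.1 and 2.7. ∎

The next theorem allows $H$ to be infinite-dimensional, and $C$ to be unbounded or to have empty interior.

**Theorem 3.3.** *Let $\kappa>0$.*

*(i) If $\dim H\ge2$, then most $T\in\mathcal M_\kappa$ are nonconstant and have no inverse-strongly monotone summands other than $tT+c$, $t\in[0,1]$, $c\in H$.*

*(ii) If $\dim H\ge3$, then most $T\in\mathcal M_\kappa$ are rigid.*

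*Proof.* Assume that $0\in C$. Choose polytopes $0\in K_1\subset K_2\subset\cdots\subset C$ whose union is dense in $C$. Let $P_k$ be the orthogonal projection onto $V_k=\operatorname{span}K_k$. We may suppose that $\dim V_1\ge\min\{3,\dim H\}$. Let $Z_k$ be a countable dense subset of the interior of $K_k$ in $V_k$.

For $k,n\ge1$ and a finite set $F\subset Z_k$, define two subsets of $\mathcal M_\kappa$. The set $\mathcal N(k,F,n)$ consists of those $T$ for which $P_kT|_{K_k}$ has a summand $B:K_k\to V_k$ with
$$\operatorname{def}_F(B,P_kT)\ge1/n.$$
The set $\mathcal N'(k,F,n)$ consists of those $T$ for which $P_kT|_{K_k}$ has a $\frac1n$-inverse-strongly monotone summand $B:K_k\to V_k$ with
$$\min_{t\in[0,1]}\ \max_{x,y\in F}\|Bx-By-tP_k(Tx-Ty)\|\ge1/n.$$
The first set is closed by Lemma 2.4. The second is closed by the Arzelà-Ascoli theorem, since we may normalize $B0=0$.

**Step 1.** *Each $\mathcal N'(k,F,n)$ has empty interior. If $\dim H\ge3$, so has each $\mathcal N(k,F,n)$.*

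We drop the index $k$ and identify $V$ isometrically with $\mathbf R^d$. Given $T\in\mathcal M_\kappa$, extend it to $H$ and put $T_0=(1-\mu)T+\mu\kappa^{-1}I$ with $0<\mu<1$. This mapping is $\kappa$-inverse-strongly monotone and strongly monotone, and it tends to $T$ as $\mu\to0$. In particular, the constant mappings form a closed nowhere dense set. It remains to approximate $T_0$ by mappings outside the sets in question.

Let $S_0\ne0$ be a skew-symmetric matrix on $V$, and define
$$T_\varepsilon=\big(T_0^{-1}+\varepsilon S_0P+\varepsilon\,\partial(g\circ P)\big)^{-1},\quad\varepsilon>0.$$
The operator in parentheses is surjective and $\kappa$-strongly monotone. So $T_\varepsilon$ is a $\kappa$-inverse-strongly monotone mapping on $H$. By definition,
$$T_\varepsilon(y+\varepsilon S_0PT_0y+\varepsilon\eta)=T_0y,\quad\forall y\in H,\ \forall\eta\in\partial g(PT_0y).\tag{3.2}$$
Hence $\|T_\varepsilon y-T_0y\|\le\kappa^{-1}\varepsilon(\|S_0\|\|T_0y\|+1)$, and $T_\varepsilon\to T_0$ uniformly on bounded sets.

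The mapping $R=PT_0|_V$ is Lipschitz and strongly monotone, so it is a homeomorphism of $V$. Choose an open convex set $O\subset V$ with $F\subset O$ and $\overline O\subset\operatorname{int}_VK$. Then $W=R(O)$ is bounded, open and connected. Put $X_\varepsilon=R^{-1}+\varepsilon S_0$. For small $\varepsilon$ we have
$$PT_\varepsilon(F)\subset W,\qquad X_\varepsilon(p)+\varepsilon\partial g(p)\subset K,\quad\forall p\in W.$$
By (3.2) with $y=R^{-1}p$, the mapping $\widetilde T=PT_\varepsilon|_K$ satisfies (2.6), with $X=X_\varepsilon$, on every ball $U\subset W$.

On a given ball, $X_\varepsilon$ is a gradient for at most one value of $\varepsilon$. Considering balls with rational centres and radii, we see that for all but countably many $\varepsilon$ it is a gradient on no ball. Fix a small $\varepsilon$ of this kind.

Let $d\ge3$ and let $B$ be a summand of $\widetilde T$. By Lemma 2.7 (ii), $B=t_U\widetilde T+S_U+c_U$ on $\widetilde T^{-1}(U)$ for each ball $U\subset W$. If two such balls overlap, the preimage of their intersection is a nonempty relatively open subset of $K$ on which $\widetilde T$ is nonconstant. Comparing brackets there shows that the two numbers $t$ agree, and then the two affine mappings $S+c$ agree. Since $W$ is connected, one formula holds on all of $\widetilde T^{-1}(W)$, which contains $F$. Thus $T_\varepsilon|_C\notin\mathcal N(k,F,n)$. The same argument with Lemma 2.7 (i) gives $T_\varepsilon|_C\notin\mathcal N'(k,F,n)$ for $d\ge2$.

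**Step 2.** *A mapping $T$ lying in none of the sets $\mathcal N(k,F,n)$ is rigid.*

Let $B$ be a summand of $T$. Then $\operatorname{def}_F(B,T)=0$ for all finite $F\subset Z_k$. By compactness of $[0,1]$ there is $t_k$ such that $B-t_kT$ is skew on $Z_k$. Lemma 2.5, applied to $P_k(B-t_kT)$ in $V_k$, shows that it is skew on $K_k$. If $t$ is a cluster point of $\{t_k\}$, then $B-tT$ is skew on $\bigcup_kK_k$. By Lemma 2.5 it is skew on $C$. This proves (ii).

**Step 3.** *If $T$ lies in none of the sets $\mathcal N'(k,F,n)$, its inverse-strongly monotone summands have the form $tT+c$.*

Let $B$ be such a summand. Then $P_kB|_{K_k}$ is $\frac1n$-inverse-strongly monotone for all large $n$. As in Step 2, there is $t_k\in[0,1]$ such that $P_k(B-t_kT)$ is constant on $Z_k$, and hence on $K_k$ by continuity. Let $k\to\infty$ along a subsequence with $t_k\to t$. Since $P_k\to I$ pointwise, $B-tT$ is constant on $\bigcup_kK_k$, and so on $C$. This proves (i). ∎

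The proof of Lemma 2.7 uses the corners of $g$. We now determine when smooth examples exist.

**Theorem 3.4.** *Let $C=H$.*

*(i) If $\dim H<\infty$, no nonconstant inverse-strongly monotone mapping of class $C^1$ is rigid.*

*(ii) If $\dim H=\infty$, there is a nonconstant rigid $1$-inverse-strongly monotone mapping which extends holomorphically to the whole complexification of $H$.*

*Proof of (i).* Assume that $T0=0$. Let $V$ be the span of the range of $T$ and $P$ the orthogonal projection onto it. Since $[T](x,Px)=0$, we have $T=TP$. The range of $T|_V$ has nonempty interior in $V$. By Sard's theorem, the derivative of $T|_V$ is invertible at some point. By (2.1), $\mathcal E(T|_V)\ge\gamma I$ on a ball around this point, for some $\gamma>0$.

Choose a nonzero smooth $\Psi:V\to V$, supported in a smaller concentric ball, with $\|D\Psi\|\le\gamma$. Then $\frac12(T\pm\Psi P)$ are monotone. If $\Psi-tT$ were skew on $V$, the region between the two balls would give $t=0$. Then $\Psi$ would be affine with compact support, and hence zero.

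*Proof of (ii).* For a matrix $N$ put $q(N,h)=\langle Nh,h\rangle-\|Nh\|^2$. This is concave in $N$, and $q(N,\cdot)\ge0$ means $\|I-2N\|\le1$. Let $\mathcal A_d$ be the class of mappings $T:\mathbf R^d\to\mathbf R^d$ which extend to entire mappings of $\mathbf C^d$ and satisfy, for some $\gamma>0$,
$$q(DT(x),h)\ge\gamma\|h\|^2,\quad\forall x,h\in\mathbf R^d.$$
Call $T$ *$(F,\eta)$-rigid* if $\operatorname{def}_F(B,T)<\eta$ for every summand $B$. We regard $\mathbf R^3\subset\mathbf R^4\subset\cdots$ as coordinate subspaces of $H$. In Steps 1-3 we fix $d\ge3$, a mapping $T\in\mathcal A_d$ with constant $\gamma$, a finite set $F\subset\mathbf R^d$, and $\eta>0$.

**Step 1.** *For each $\delta>0$ there is an $(F,\delta)$-rigid $T^\delta\in\mathcal A_d$ with $\sup_x\|T^\delta x-Tx\|\le\delta$.*

The mapping $T_*=(T^{-1}+\frac\delta2\partial g)^{-1}$ is $1$-inverse-strongly monotone, and it is rigid by Lemma 2.7 (ii) with $U=\mathbf R^d$. Since $T$ and $g$ are $1$-Lipschitz, $\sup_x\|T_*x-Tx\|\le\delta/2$. Let $\Gamma_\tau$ be the Gaussian density with covariance $\tau I$. For $0<\tau<1$, the mappings $(1-\tau)(\Gamma_\tau*T_*)+\tau T$ belong to $\mathcal A_d$, and they converge uniformly to $T_*$ as $\tau\to0$. By Lemma 2.4 they are $(F,\delta)$-rigid for small $\tau$.

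**Step 2.** *For small $\delta$ and all $R\ge1$, the following mapping belongs to $\mathcal A_{d+1}$:*
$$T^{\delta,R}(x,s)=\Big(\cos^2\tfrac sR\ Tx+\sin^2\tfrac sR\ T^\delta x,\ \ \tfrac{\delta s}{R^2}\Big).$$

It is entire. Let $\gamma'$ be the constant of $T^\delta$, and write $a=\cos\frac sR$ and $N=a^2DT(x)+(1-a^2)DT^\delta(x)$. The derivative of $T^{\delta,R}$ sends $(h,R\sigma)$ to $(Nh+y,\delta\sigma/R)$, where $y=\sigma\sin\frac{2s}R\,(T^\delta x-Tx)$. Since $\|y\|\le2\delta|a\sigma|$, we have
$$\begin{aligned}q\big(DT^{\delta,R},(h,R\sigma)\big)&=q(N,h)+\langle y,(I-2N)h\rangle-\|y\|^2+(\delta-\delta^2R^{-2})\sigma^2\\&\ge\big(\gamma a^2+\gamma'(1-a^2)\big)\|h\|^2-2\delta|a\sigma|\|h\|+(\delta-5\delta^2)\sigma^2\\&\ge\min\{\gamma/2,\gamma'\}\|h\|^2+(\delta-5\delta^2-2\delta^2/\gamma)\sigma^2.\end{aligned}$$
The last coefficient is positive for small $\delta$.

**Step 3.** *For small $\delta$ and all $R\ge1$, $T^{\delta,R}$ is $(F,\eta)$-rigid.*

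With $\Delta(x,s)=(x,s/R)$ we have $T^{\delta,R}=\Delta T^{\delta,1}\Delta$. The correspondence $B\mapsto\Delta B\Delta$ is a bijection between the summands of $T^{\delta,1}$ and those of $T^{\delta,R}$, and it preserves brackets on $\mathbf R^d$. So we may take $R=1$.

Suppose that, for a sequence $\delta\to0$, the mapping $T^{\delta,1}$ has a summand with defect at least $\eta$ on $F\times\{0\}$. By Step 1, its defect on $F\times\{\pi/2\}$ is less than $\delta$. The mappings $T^{\delta,1}$ converge pointwise to $\widehat T(x,s)=(Tx,0)$. By Lemma 2.4, $\widehat T$ has a summand $B=(B_1,B_2)$ with
$$\operatorname{def}_{F\times\{0\}}(B,\widehat T)\ge\eta,\qquad\operatorname{def}_{F\times\{\pi/2\}}(B,\widehat T)=0.\tag{3.3}$$

As $[B]$ vanishes on each line $\{x\}\times\mathbf R$, we have $B_2(x,s)=\beta(x)$ for some function $\beta$. Both $[B]((x,s),(y,0))$ and $[B]((x,0),(y,0))$ lie between $0$ and $\|x-y\|^2$. Subtracting them gives
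$$\big|\langle B_1(x,s)-B_1(x,0),x-y\rangle+s(\beta(x)-\beta(y))\big|\le\|x-y\|^2.$$
Hence $\beta$ is differentiable and $B_1(x,s)=B_1(x,0)-s\nabla\beta(x)$. The bounded function $s\mapsto[B]((x,s),(y,s))$ is therefore affine, and so it is constant. The two defects in (3.3) are then equal, a contradiction.

**Step 4.** *Passage to the limit.*

Let $P_d$ be the orthogonal projection of $H$ onto $\mathbf R^d$. Choose increasing finite sets $F_d\subset\mathbf R^d$ whose union is dense in $H$. Observe that $T^{\delta,R}(x,0)=(Tx,0)$, and that $T^{\delta,R}\to\widehat T$ uniformly on bounded subsets of $\mathbf C^{d+1}$ as $R\to\infty$.

Start with $T_3=\frac12I$. By Steps 2 and 3 we can choose inductively an $(F_d,1/d)$-rigid mapping $T_{d+1}\in\mathcal A_{d+1}$ which extends $T_d$ and satisfies
$$\|T_{d+1}P_{d+1}z-T_dP_dz\|\le2^{-d}$$
for all $z$ of norm at most $d$ in the complexification of $H$. The limit $T_\infty=\lim_dT_dP_d$ is holomorphic on the complexification and $1$-inverse-strongly monotone on $H$. It extends every $T_d$, so it is nonconstant.

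If $B$ is a summand of $T_\infty$, then $P_{d+1}B|_{\mathbf R^{d+1}}$ is a summand of $T_{d+1}$. Thus $\operatorname{def}_{F_d}(B,T_\infty)<1/d$ for all $d\ge3$. By compactness of $[0,1]$, some $B-tT_\infty$ is skew on $\bigcup_dF_d$. By Lemma 2.5 it is skew on $H$. ∎

**Remark 3.1.** These results differ from Theorem JB in two respects.

(i) The critical dimension depends on the admitted summands. In the plane, $(I+\partial g)^{-1}$ has only trivial inverse-strongly monotone summands by Theorem 3.2, yet it has a nontrivial continuous monotone summand by Theorem 3.1.

(ii) On a bounded set $C\subset\mathbf R^d$, the mappings supplied by Theorem 3.3 (ii) cannot be found among gradients. If $T=\nabla\Phi$ is nonconstant, Lipschitz and monotone, then $\Psi x=\langle w,x\rangle\nabla\Phi(x)-\Phi(x)w$ satisfies $\mathcal E\Psi=\langle w,x\rangle D^2\Phi$. So $\frac12(T+\Psi)$ is a nontrivial summand for every small $w\ne0$. This also explains the additional hypothesis in Lemma 2.7 (ii).

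Theorems 3.1 and 3.3, together with Baire's theorem, give the answer to our question.

**Corollary 3.1.** *Let $C$ be a closed convex set with dense affine hull in a separable Hilbert space $H$. A nonconstant rigid inverse-strongly monotone mapping $C\to H$ exists if and only if $\dim H\ge3$.*

Finally we return to problem (1.1). For most $T$, the family of equations $Tx=p$ can be put in this form only with trivial choices of $\varphi$, $A$ and $B$.

**Corollary 3.2.** *Let $C=H$ and $\dim H\ge3$. Most $T\in\mathcal M_\kappa$ have the following property. Let $f$ satisfy (H1)-(H4), let $\varphi:H\to\mathbf R$ be convex and lower semicontinuous, and let $A,B$ be inverse-strongly monotone. Suppose that, for every $p\in H$, each solution of $Tx=p$ solves (1.1) with $B-p$ in place of $B$. Then $\varphi$ is affine, and each of $A$ and $B$ has the form $tT+c$.*

*Proof.* Let $e_1,e_2$ be orthonormal and put $T_1x=\frac1{2\kappa}\big(x+\max\{\langle x,e_1\rangle,0\}e_2\big)$. Then $T_1\in\mathcal M_\kappa$, and $T_1$ has different circulations around a certain triangle and one of its translates. The mappings for which these two circulations agree form a closed subset of $\mathcal M_\kappa$. Convex combinations with $T_1$ show that this subset has empty interior. Let $T$ lie outside it and satisfy both conclusions of Theorem 3.3.

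Taking $p=Tx$ and using the sum rule for continuous convex functions, we obtain
$$T=\zeta_1+\zeta_2+A+B,\qquad\zeta_1(x)\in\partial f(x,\cdot)(x),\quad\zeta_2(x)\in\partial\varphi(x).$$
All four terms are monotone, so each is a summand of $T$. This gives the stated form of $A$ and $B$, and also $\zeta_2=tT+S+c$ with $S$ skew-adjoint. The circulation of $\zeta_2$ around any triangle is zero, while that of $S+c$ is invariant under translations. By the choice of $T$ we must have $t=0$. Then $S$ has zero circulation around every triangle, so $S=0$ and $\varphi$ is affine. ∎
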